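# A Hat Matrix Condition for Robustness and Normality in Bayesian Student-$t$ Linear Regression with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Student-$t$ linear regression model protects against outliers, but its log-likelihood is not concave and the true errors need not follow a $t$-distribution. We study its posterior for fixed degrees of freedom $\gamma>0$ and the prior $1/\sigma$. The $n$ non-outliers may have any full-rank design whose leverages are at most a small constant times $1/\log n$. Their errors are independent and identically distributed, symmetric and unimodal, with a finite moment of some positive order. For fixed $\theta<1$, we allow up to $\theta n\min(\gamma,1/\gamma)$ outliers, provided that they are sufficiently remote and are outnumbered in every direction of the design. With high probability, the posterior is then within $1/n$, in total variation, of a strongly log-concave distribution that depends on the outliers only through their number. The posterior of every contrast is asymptotically normal. The number of covariates may be of order $n/\log n$. We also bound the effect of a smaller number of outliers with arbitrary responses.

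*Keywords*: Outlier, Hat matrix, Student-$t$ regression, Bernstein–von Mises theorem, Misspecification

## 1 Introduction

Replacing normal errors by $t$-distributed errors is a standard way to protect a regression against outliers (Lange et al., 1989). Its Bayesian justification is the theory of conflict resolution. Dawid (1973) showed that a heavy-tailed location model ignores a remote observation. Andrade and O'Hagan (2011) showed that, when the scale $\sigma$ is unknown, such an observation leaves a trace on $\sigma$.

Hayashi (2020) proposed two kinds of conditions for regression. The first restricts the hat matrix; in particular, an outlier should have leverage below $1/2$. The second restricts the number $l$ of outliers. With $n$ non-outliers, $p$ coefficients and $\gamma$ degrees of freedom, it reads $l<n$ and $\gamma l<n-p$. The limit obtained as the outliers diverge is the posterior of the non-outliers multiplied by $\sigma^{\gamma l}$. Gagnon and Hayashi (2023) proved this convergence for continuous covariates under a stronger count, and Gagnon (2025) treated a class of proper priors. Peña et al. (2009) showed the limits of robustness against leverage points. Mizera and Müller (1999, 2002) studied the corresponding breakdown points for fixed designs.

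The convergence results keep the non-outliers fixed. They do not say for which designs the limiting posterior is reliable. A heavy-tailed likelihood can also reject non-outliers, and with many covariates there are many conflicting fits that do so. The large-sample theorem of Gagnon and Hayashi (2023) concerns fixed $p$, normal errors and no outliers.

Huber (1973) made the largest leverage $h$ the basic quantity for regression with many covariates. Mammen (1989) expanded M-estimators under the condition $hn^{1/3}(\log n)^{2/3}\to0$. Lei et al. (2018) allowed $p$ proportional to $n$, for strongly convex losses and under further design conditions. Mei et al. (2018) described the landscape of nonconvex losses for independent sub-Gaussian covariates. For posteriors, Kleijn and van der Vaart (2012) treated misspecification in fixed dimension. Ghosal (1999) allowed $p$ to grow, and Katsevich (2023) reached $p^2\ll n$ for the joint posterior under concave log-likelihoods. To our knowledge, no earlier result covers the misspecified Student-$t$ posterior for general designs when $h$ is only logarithmically small.

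This study shows that a small value of $h\log n$ is enough, for symmetric unimodal errors with a finite moment of some positive order. Theorem 1 shows that the posterior rejects remote outliers and is essentially log-concave. The outliers must be outnumbered in every direction of the design, and $l/n$ must stay below $\min(\gamma,1/\gamma)$. For $\gamma=3$, this allows any fraction of outliers below 25%. Theorem 2 gives a normal approximation for each contrast, with error of order $\sqrt h$. Theorem 3 bounds the effect of additional points that need not be remote. In a one-way layout, these results need groups of size of order $\log n$, whereas $p^2\ll n$ needs groups much larger than $\sqrt n$.

The main step is to write every conflicting fit as a small fit plus a shift from a short list. This is a Peierls argument, in the spirit of those used for random-field models (Ding and Zhuang, 2024). The list is built from a covering bound of dual Sudakov type, applied at many scales as in Jambulapati et al. (2024), and from a greedy energy-increment step as in Frieze and Kannan (1999). The normal approximation uses Stein's method; see Rosa (2026) for its use in Bernstein–von Mises theorems.

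Section 2 counts conflicting fits by means of the hat matrix. Section 3 proves the three theorems and gives an example. Section 4 concludes. Appendix A states the standard inequalities (A1)–(A6) used in the proofs.

## 2 Conflicting Fits and the Hat Matrix

Let $X$ be the fixed $n\times p$ design matrix of the non-outliers, with rows $x_i^T$, rank $p\ge1$ and $n\ge2$. Let $V\subset\mathbb R^n$ be its column space, and put
$$H=X(X^TX)^{-1}X^T,\qquad h=\max_i H_{ii}.$$
Then $h\ge p/n\ge1/n$, and $v_i^2\le h|v|^2$ for $v\in V$, where $|\cdot|$ is the Euclidean norm.

We measure the conflict between a vector of fitted values $v\in V$ and the non-outliers by
$$Q(v)=\sum_{i=1}^n\log(1+v_i^2).$$
Concavity of the logarithm gives
$$Q(v)\ge \frac{|v|^2}{\|v\|_\infty^2}\log(1+\|v\|_\infty^2)\ge\frac1h\log(1+\|v\|_\infty^2).\tag{1}$$
Moreover, fewer than $1/(2h)$ coordinates carry at most half of $|v|^2$. Hence
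$$|v|^2>2nt^2\quad\Longrightarrow\quad\#\{i:|v_i|>t\}\ge\frac1{2h}.\tag{2}$$

**Lemma 1.** *Let $0<r\le1$ and $q\ge0$. The set $\{v\in V:Q(v)\le q\}$ has a subset $\mathcal N_q$ that approximates each of its points within $r$ in $\|\cdot\|_\infty$ and satisfies*
$$\log\#\mathcal N_q\le C_r(1+hq)\log n,$$
*where $C_r$ depends only on $r$.*

*Proof.* We first show that a subset of $V$ with Euclidean diameter at most $d$ can be split into at most $(2n+1)^{hd^2/t^2}$ parts with sup-norm diameter at most $2t$. Translate the set so that it contains zero. While a vector $v$ has a coordinate with $|v_i|>t$, subtract $\operatorname{sign}(v_i)(t/h)He_i$ from it. Each step decreases $|v|^2$ by at least $t^2/h$, so there are at most $hd^2/t^2$ steps. Group the vectors according to their sequences of steps.

For $k\ge0$, put
$$t_k=2^kr,\qquad N_k(v)=\sum_i\min(1,v_i^2/t_k^2),\qquad m_k=\lfloor hN_k(v)\rfloor.$$
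The sequence $(m_k)$ is nonincreasing. Its sum is at most $C_rhq$, because $\sum_kN_k(v)\le C_rQ(v)$. There are therefore at most $2^{C_rhq}$ possible sequences.

Fix one sequence, and let $k_0\le C_rhq$ be the first index with $m_{k_0}=0$. If $\|v\|_\infty\ge t_k$, then $N_k(v)\ge|v|^2/\|v\|_\infty^2\ge1/h$. Thus the vectors with this sequence form a set with sup-norm diameter at most $t_{k_0+1}$. If two of them satisfy $\|v-v'\|_\infty\le t_{k+1}$, then
$$|v-v'|^2\le4t_k^2\{N_k(v)+N_k(v')\}\le8t_k^2(m_k+1)/h.$$
A part with sup-norm diameter at most $t_{k+1}$ can therefore be split into at most $(2n+1)^{32(m_k+1)}$ parts with diameter at most $t_k$. Do this for $k=k_0,\dots,0$, and choose one point from each final part. ∎

A covering is not enough for our purpose. The remainder has small coordinates, but its Euclidean norm may be very large, so it can interact strongly with the chosen point. The next lemma makes the two nearly orthogonal on the observations that the fit does not reject.

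**Lemma 2.** *Let $0<\eta\le1/4$. There is a countable family $\mathcal W$ of pairs $(w,b)\in V\times\mathbb R^n$, depending only on $X$ and $\eta$, with the following properties.*

*(i) For each $i$, either $b_i=w_i$ and $|w_i|\le2$, or $b_i=0$ and $|w_i|\ge1/2$.*

*(ii) At most $\exp\{C_\eta(1+hq)\log n\}$ pairs have $Q(w)\le q$.*

*(iii) Every $\delta\in V$ can be written as $\delta=w+z$, with $(w,b)\in\mathcal W$, $\|z\|_\infty\le\eta/2$ and $|b^Tz|\le1$.*

*Proof.* Put $r=\eta/4$. We construct a pair for each $\delta\in V$, and let $\mathcal W$ consist of all the resulting pairs.

Let $q_0$ be the least positive integer such that some point of $V$ within sup-norm distance $2r$ of $\delta$ has $Q\le q_0$. Choose $v\in\mathcal N_{q_0}$ with $\|\delta-v\|_\infty\le3r$. Put
$$I=\{i:|v_i|\le1\},\qquad\langle x,y\rangle_I=\sum_{i\in I}x_iy_i.$$
Then $\#I^c\le q_0/\log2$.

On $V$, this bilinear form has eigenvalues in $[0,1]$, and their sum is at least $p-h\,\#I^c$. Let $V_0$ be spanned by the eigenvectors with eigenvalue below $1/2$, and $V_1$ by the others. Then $\dim V_0\le2h\,\#I^c$, and the two spaces are orthogonal for $\langle\cdot,\cdot\rangle_I$. Also,
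$$x_i^2\le2h\langle x,x\rangle_I\qquad(x\in V_1,\ 1\le i\le n).\tag{3}$$

Write $\delta=\delta^0+\delta^1$ with $\delta^k\in V_k$. For a set $J$ of indices, let $z'$ be the $\langle\cdot,\cdot\rangle_I$-orthogonal projection of $\delta^1$ onto $\{x\in V_1:x_i=0\text{ for }i\in J\}$. Start with $J=\emptyset$. As long as some $|z'_i|>r$, add that index to $J$.

By (3), each step changes $z'$ by a vector whose squared $I$-norm is at least $r^2/(2h)$. These changes are mutually orthogonal. At termination, $w'=\delta-z'$ therefore satisfies
$$\|z'\|_\infty\le r,\qquad\langle w',z'\rangle_I=0,\qquad\#J\le2hr^{-2}\langle w',w'\rangle_I.$$

The vector $w'$ lies in a subspace determined by $(v,J)$, of dimension $d\le\dim V_0+\#J$. It also satisfies $|w'-v|\le\sqrt n$. Choose $w$ within Euclidean distance $r/n$ of $w'$ from a fixed net of this bounded part of the subspace. The net needs at most $(3n^{3/2}/r)^d$ points. Put $z=\delta-w$ and $b_i=w_i1\{i\in I\}$.

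We have $\|z\|_\infty\le2r$ and $\|w-v\|_\infty\le5r\le1/2$, which gives (i). Since
$$|b^Tz|=|\langle w-w',z'-w\rangle_I|\le(r/n)(r+2)\sqrt n\le1,$$
we obtain (iii).

Minimality of $q_0$ gives $q_0\le Q(w)+1$. Property (i) gives $\langle w',w'\rangle_I\le C\{Q(w)+1\}$. Hence $\#J$ and $d$ are at most $C_\eta h\{Q(w)+1\}$. Counting the choices of $q_0$, $v$, $J$ and the net point proves (ii). ∎

## 3 Sufficient Conditions for Robustness and Normality

**Model.** The non-outliers are $y_i=x_i^T\beta_0+u_i$, $i=1,\dots,n$. The sample also contains $l\ge0$ outliers $(x_j^*,y_j^*)$. We fit the Student-$t$ regression model to all observations, with fixed $\gamma>0$ and prior $\pi(\beta,\sigma)\propto1/\sigma$. Denote the posterior by $\Pi$, and put
$$\rho(x)=\frac{\gamma+1}2\log\Big(1+\frac{x^2}\gamma\Big),\qquad\psi=\rho',\qquad\chi(x)=x\psi(x)=\frac{(\gamma+1)x^2}{\gamma+x^2}.$$

Fix $\theta\in(0,1)$. We use the following conditions.

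**(C1)** The $u_i$ are independent with a common symmetric unimodal density, and $\mathbb E|u_1|^\epsilon<\infty$ for some $\epsilon>0$.

**(C2)** $h\log n\le c_0$.

**(C3)** $l\le\theta n\min(\gamma,1/\gamma)$.

Under (C1) and (C3), there is a unique $\sigma_*>0$ with
$$\mathbb E\chi(u_1/\sigma_*)=1-\gamma l/n.$$

**(C4)** For some $T\ge1$ and every $v\in\mathbb R^p$,
$$\#\{j:|v^Tx_j^*|>T\}\le\theta\,\#\{i:|v^Tx_i|>1\}.$$

**(C5)** $|y_j^*-\beta_0^Tx_j^*|\ge\sigma_*(nT)^K$ for every $j$.

The small constant $c_0$ and the large constant $K$ depend only on $\gamma$, $\theta$ and the error law. So do the positive constants $c$ and $C$ below. Condition (C1) includes normal, Laplace and Cauchy errors. Condition (C4) says that the non-outliers outnumber the outliers in every direction; it is discussed in Remark 1. When $l=0$, only (C1) and (C2) are needed.

By equivariance, we take $\beta_0=0$ and $\sigma_*=1$ in the proofs. The constants remain uniform, because (C3) confines the original $\sigma_*$ to a compact subset of $(0,\infty)$. By decreasing $c_0$, we can make $n$ as large, and $h$ and $p\log n/n$ as small, as needed. We can also absorb any fixed power of $n$ into a factor $e^{-c/h}$. Note that $e^{-cn}\le e^{-c/h}$.

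Put $\delta=X\beta$, $s=\log\sigma$ and $\rho_s(x)=\rho(xe^{-s})$. The posterior of the non-outliers multiplied by $\sigma^{\gamma l}$ has density proportional to $e^{-U}$ on $V\times\mathbb R$, where
$$U(\delta,s)=(n-\gamma l)s+\sum_{i=1}^n\rho_s(u_i-\delta_i).$$
For a small $\eta>0$, define
$$G=\{\delta\in V:\|\delta\|_\infty\le\eta\},\qquad B=G\times[-\sqrt\eta,\sqrt\eta].$$
Let $\nu$ be the probability measure on $B$ with density proportional to $e^{-U}$. For fixed $s$, let $\nu_s$ be the corresponding measure on $G$. Gradients $\nabla$ are taken along $V$. Functions act on vectors coordinatewise, and $\circ$ denotes the coordinatewise product. Until $\eta$ is fixed in Lemma 5, constants depend on $\eta$ only when they carry it as a subscript.

We record three facts, each uniform for $s$ in a bounded interval. First,
$$|\rho_s(x+y)-\rho_s(x)|\le C\log(1+|y|).\tag{4}$$

Second, put $Y=\rho_s(u_1-x)-\rho_s(u_1)$, $R_s(x)=\mathbb EY$ and $\alpha_s=\mathbb E\rho_s''(u_1)$. By (C1), $u_1$ is a mixture of uniform variables on intervals $(-A,A)$. Therefore
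$$R_s'(x)=\mathbb E\frac{\rho_s(A+x)-\rho_s(A-x)}{2A}>0\quad(x>0),\qquad R_s''(0)=\alpha_s=\mathbb E\frac{\rho_s'(A)}A>0.$$
By (4), $|Y-\rho_s(x)|\le C\log(1+|u_1|)$. Continuity and compactness now give
$$\alpha_s\ge c,\qquad R_s(x)\ge c\log(1+x^2),\qquad R_s(x)\ge(\gamma+1)\log(1+|x|)-C.\tag{5}$$

Third, $|Y|\le C|x|$, and $Y-\rho_s(x)$ has an exponential moment uniformly in $x$. Hence
$$\mathbb Ee^{-t(Y-\mathbb EY)}\le\exp\{Ct^2\min(1,x^2)\}\qquad(0\le t\le c).\tag{6}$$

The next lemma controls the dependence of posterior expectations on the signs of the errors. Write $u^j$ for $u$ with the sign of $u_j$ reversed.

**Lemma 3.** *Let $\mu$ be $\nu$, or $\nu_s$ with $s$ in a bounded interval. Suppose that, at a given $u$,*
$$\operatorname{Var}_\mu g\le C\mu\{|\nabla g|^2+n^{-1}(\partial_sg)^2\}\tag{7}$$
*for smooth $g$, the last term being omitted for $\nu_s$. Let $\Phi=\sum_i\Phi_i(u_i,\delta_i,s)$ have bounded terms, and put $M(u)=\mu(\Phi)$. Then*
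$$\sum_j\{M(u^j)-M(u)\}^2\le C\operatorname{Var}_\mu\Phi+C\sum_j\mu(D_j^2),$$
*where $D_j=\Phi_j(-u_j,\delta_j,s)-\Phi_j(u_j,\delta_j,s)$.*

*Proof.* Reversing $u_j$ multiplies the density of $\mu$ by $k_j/\mu(k_j)$, where
$$k_j=\exp\{\rho_s(u_j-\delta_j)-\rho_s(u_j+\delta_j)\}.$$
This function is bounded above and away from zero, and has bounded derivatives in $\delta_j$ and $s$. We have
$$M(u^j)-M(u)=\frac{\operatorname{Cov}_\mu(\Phi,k_j)}{\mu(k_j)}+\frac{\mu(k_jD_j)}{\mu(k_j)}.$$
For any unit vector $t\in\mathbb R^n$, (7) gives
$$\operatorname{Var}_\mu\Big(\sum_j\frac{t_jk_j}{\mu(k_j)}\Big)\le C\Big\{|t|^2+\frac1n\Big(\sum_j|t_j|\Big)^2\Big\}\le C.$$
By the Cauchy–Schwarz inequality, the vector of covariance terms has squared norm at most $C\operatorname{Var}_\mu\Phi$. The square of each remaining term is at most $C\mu(D_j^2)$. ∎

We now rule out conflicting fits at a given scale. The weight in the next lemma leaves room for the outliers. Put $\theta_1=(1+\theta)/2$ and $\log_+=\max(\log,0)$.

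**Lemma 4.** *Assume (C1)–(C3), fix $S>0$, and put*
$$W(\delta)=\exp\Big\{\theta_1(\gamma+1)\sum_i\log_+(|\delta_i|/\sqrt n)\Big\}.$$
*Let $\eta$, and then $c_0$, be sufficiently small; all constants may depend on $S$. With probability at least $1-e^{-c_\eta/h}$, for all $|s|\le S$,*
$$\int_{V\setminus G}We^{-U}d\delta\le e^{-c_\eta/h}\int_Ge^{-U}d\delta.$$

*Proof.* Since $|\partial_sU|\le Cn$, it suffices to treat a grid of values of $s$ with mesh $1/n$. Fix one such value, and write $\varphi=\rho_s'$.

*Convexity on $G$.* By (A4), outside an event of probability at most $2pe^{-c/h}$,
$$\sum_i\varphi'(u_i)v_i^2\ge\tfrac12\alpha_s|v|^2\qquad(v\in V).\tag{8}$$
The function $\varphi'$ is even, so (8) depends only on the magnitudes $|u_i|$. Since $\varphi''$ is bounded, (8) implies that the Hessian of $U(\cdot,s)$ is at least $\alpha_s/4$ on $G$ when $\eta$ is small. Thus (A1) applies to $\nu_s$ for every choice of signs.

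*The cost of a shift.* Fix $(w,b)\in\mathcal W$, and put $q=Q(w)$. Lemma 2(i) gives $|b|^2\le Cq$ and
$$|\varphi(x+w_i)-\varphi(x)-b_i\varphi'(x)|\le C\min(1,w_i^2)\qquad(x\in\mathbb R).$$
Let $F(z)=U(w+z,s)-U(z,s)$. Integrating the last inequality from $-u_i$ to $z_i-u_i$ gives, for $z\in G$,
$$F(z)\ge F(0)+\Phi(z)+\alpha_sb^Tz-C\eta q,\tag{9}$$
where
$$\Phi(z)=\sum_ib_i\{\varphi(z_i-u_i)-\varphi(-u_i)-\alpha_sz_i\}.$$

*Three estimates.* On the event (8), each of the following fails with probability at most $e^{-c\eta^2q}$:
$$F(0)\ge\sum_iR_s(w_i)-\eta q,\qquad\nu_s(\Phi)\ge-\eta q,\qquad\sup_G|\nabla\Phi|\le C\eta\sqrt q.\tag{10}$$

The first estimate follows from (6) and Markov's inequality, with $t=c\eta$.

For the second, condition on the magnitudes. The function $M(u)=\nu_s(\Phi)$ is odd in $u$, so its conditional mean is zero. By (A1) and Lemma 3,
$$\sum_j\{M(u^j)-M(u)\}^2\le C|b|^2\le Cq$$
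for all signs. Now apply (A2).

For the third, note that
$$|\nabla\Phi(z)|\le|H[b\circ(\varphi'(u)-\alpha_s)]|+C\eta|b|.$$
The first term has mean at most $C\sqrt h\,|b|\le C\eta\sqrt q$. It is a convex function of the independent bounded variables $\varphi'(u_i)$, with Lipschitz constant at most $\|b\|_\infty\le2$. Now apply (A3).

*Summation.* Under (8) and (10), (A1) gives $\nu_s(e^{-\Phi})\le e^{C\eta q}$. For large $n$, (5) gives $\log W(w+z)\le\theta_1\sum_iR_s(w_i)$. Hence (9) yields
$$\frac{\int_{z\in G,\ |b^Tz|\le1}W(w+z)e^{-U(w+z,s)}dz}{\int_Ge^{-U(z,s)}dz}\le\exp\Big\{C+C\eta q-(1-\theta_1)\sum_iR_s(w_i)\Big\}\le Ce^{-cq}\tag{11}$$
when $\eta$ is small.

By Lemma 2(iii), the shifted sets in (11) cover $V\setminus G$, and only pairs with $\|w\|_\infty\ge\eta/2$ are needed. By (1), these pairs have $q\ge\eta^2/(5h)$. By Lemma 2(ii), the sum of the bounds (11) and the sum of the failure probabilities are both at most
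$$C\sum_{k\ge\eta^2/(5h)}\exp\{C_\eta(1+hk)\log n-c\eta^2k\}.$$
In this range, $(1+hk)\log n\le C_\eta c_0k$. For small $c_0$, the sum is at most $e^{-c_\eta/h}$. ∎

We next allow the scale to vary. Put
$$L(\delta,s)=\sum_i\log_+\frac{|\delta_i|}{ne^s}.$$

**Lemma 5.** *Assume (C1)–(C3). The constant $\eta$ can be fixed so that the following statements hold with probability at least $1-e^{-c/h}$.*

*(i) On $B$, the eigenvalues of the Hessian of $U$ in the coordinates $(\delta,\sqrt n\,s)$ lie in $[c,C]$.*

*(ii) For every real $a_0$ and every positive smooth function $\tau(\delta,s)$ satisfying*
$$\log\tau\le a_0+\theta_1(\gamma+1)L+(1-\theta_1)n(s-\log n)_+\qquad(s\ge-\log n),\tag{12}$$
$$\partial_s\log\tau\ge-\gamma l-\theta_1\gamma n,\tag{13}$$
*we have*
$$\int_{B^c}\tau e^{-U}\le e^{a_0-c/h}\int_Be^{-U}.$$

*Proof.* We first choose a constant $S\ge2$, independent of $\eta$, that disposes of $|s|>S$.

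*Large scales.* With probability at least $1-e^{-n}$, we have $\sum_i\log(1+|u_i|)\le Cn$. Then $U\le Cn$ on $\{|\delta|\le1,\ |s|\le1/n\}$. This set lies in $B$ when $c_0$ is small, and its volume is at least $e^{-Cn}$. Hence $\int_Be^{-U}\ge e^{-Cn}$.

For $s\ge0$, we use (4) for $\rho$, the bound $n-\gamma l\ge2(1-\theta_1)n$, and the bound $(\gamma+1)L\le\sum_i\rho(\delta_ie^{-s})$. Together with (12), they give
$$\log\tau-U\le a_0+Cn-(1-\theta_1)ns-cQ(\delta e^{-s}).$$
By Lemma 1 with $r=1$, the set $\{Q\le q\}$ has volume at most $(2\sqrt n)^p\exp\{C(1+hq)\log n\}$. Therefore
$$\int_Ve^{-cQ(\delta e^{-s})}d\delta\le e^{ps+Cn}.$$
Since $p/n$ is small, the region $s>S$ contributes at most $e^{a_0-n}\int_Be^{-U}$ when $S$ is a large constant.

*Small scales.* Fix $\kappa>0$. The errors have a continuous distribution, so there is a $t>0$ with $\sup_xP(|u_1-x|\le t)\le\kappa/2$. By (A5), with probability at least $1-e^{-cn}$, every $\delta\in V$ has at most $\kappa n$ indices with $|u_i-\delta_i|\le t$.

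We have $\chi(x)\to\gamma+1$ as $|x|\to\infty$. Choosing $\kappa$ small and then $S$ large, we obtain from (13)
$$\partial_s(\log\tau-U)\ge\sum_i\chi\{(u_i-\delta_i)e^{-s}\}-(1+\theta_1\gamma)n\ge1$$
for all $\delta$ and all $s\le1-S$. The integral over $s<-S$ is therefore at most the integral over $-S\le s\le1-S$. This strip lies outside $B$ and is covered by the next step.

*Intermediate scales.* We may assume $e^S\le\sqrt n$. Then (12) gives $\tau\le e^{a_0}W$ for $|s|\le S$, and $W=1$ on $G$. By Lemma 4, it remains to bound the integral of $e^{-U}$ over $\delta\in G$, $|s|>\sqrt\eta$.

The function $U$ is convex in $s$, and
$$\partial_sU=n\mathbb E\chi(u_1)-\sum_i\chi\{(u_i-\delta_i)e^{-s}\}.\tag{14}$$
Consider $s=\pm\sqrt\eta/2$. By Hoeffding's inequality, with probability at least $1-e^{-c_\eta n}$, (14) equals
$$n\{\mathbb E\chi(u_1)-\mathbb E\chi(u_1e^{-s})+O(\eta)\}$$
uniformly on $G$. For small $\eta$, this has the sign of $s$ and magnitude at least $c\sqrt\eta\,n$. By convexity, the remaining integral is at most $e^{-c_\eta n}\int_Be^{-U}$. This proves (ii).

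*The Hessian.* On $B$, in the coordinates $(\delta,\sqrt n\,s)$, the Hessian differs by $O(\sqrt\eta)$ in operator norm from
$$\begin{pmatrix}H\operatorname{diag}\{\psi'(u_i)\}H&n^{-1/2}H\chi'(u)\\ n^{-1/2}\chi'(u)^TH&n^{-1}\sum_iu_i\chi'(u_i)\end{pmatrix}.$$
All blocks are bounded. With the required probability, the diagonal blocks are at least $c$, by (8) and Hoeffding's inequality. The function $\chi'$ is odd and bounded, so (A3) gives $|H\chi'(u)|\le C\sqrt p+\sqrt{\eta n}$ with the required probability. A sufficiently small $\eta$ gives (i). ∎

From now on, $\eta$ is fixed. In the original units,
$$B=\Big\{\max_i|x_i^T(\beta-\beta_0)|\le\eta\sigma_*,\quad|\log(\sigma/\sigma_*)|\le\sqrt\eta\Big\},$$
and $\nu$ is the normalized restriction to $B$ of $\sigma^{\gamma l}\pi(\beta,\sigma\mid y_1,\dots,y_n)$.

**Theorem 1 (Robustness against $l$ remote outliers).** *Assume (C1)–(C3). With probability at least $1-e^{-c/h}$, the following statements hold.*

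*(i) The measure $\nu$ is strongly log-concave in the coordinates $(X\beta/\sigma_*,\sqrt n\log\sigma)$. The Hessian of its negative log-density has eigenvalues in $[c,C]$.*

*(ii) Simultaneously for all sets of $l$ outliers satisfying (C4) and (C5), the posterior is proper and*
$$d_{TV}(\Pi,\nu)\le1/n.$$

*Proof.* Part (i) is Lemma 5(i). For (ii), put $\mu_j=\beta^Tx_j^*$. The posterior density is proportional to $\tau e^{-U}$, where
$$\tau=\prod_{j=1}^lt_j^{\gamma+1},\qquad t_j=\frac{|y_j^*|}{\{\gamma\sigma^2+(y_j^*-\mu_j)^2\}^{1/2}}.$$
We have $\partial_s\log\tau\ge-(\gamma+1)l$, so (C3) gives (13).

Put $L_j=\log_+\{|\mu_j|/(nT\sigma)\}$. Applying (C4) to $e^{-t}\beta/(n\sigma)$ and integrating over $t>0$ gives $\sum_jL_j\le\theta L$.

If $|\mu_j|\le|y_j^*|/(2n)$, then $t_j\le1+1/n$. Otherwise, (C5) gives
$$L_j+(s-\log n)_+\ge\log\frac{|\mu_j|}{n^2T}\ge(K-4)\log(nT),$$
while
$$\log t_j\le\log\Big(1+\frac{|\mu_j|}{\sqrt\gamma\,\sigma}\Big)\le L_j+2\log(nT).$$
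Put $\kappa=2/(K-4)$. Since $l\le n$, we obtain
$$\log\tau\le(\gamma+1)\{1+(1+\kappa)\theta L+\kappa n(s-\log n)_+\}.\tag{15}$$
Choose $K>4$ so that $(\gamma+1)\kappa\le(1-\theta)/4$. Then (12) holds with $a_0=\gamma+1$.

Condition (C4) also implies $|\mu_j|\le T\|\delta\|_\infty$. Thus (C5) gives $\tau=1+O(n^{-2})$ on $B$. Lemma 5(ii) completes the proof. ∎

To describe a contrast $v^T\beta$, put
$$\alpha=\mathbb E\psi'(u_1/\sigma_*),\qquad\hat\beta=\beta_0+\frac{\sigma_*}\alpha(X^TX)^{-1}X^T\psi(u/\sigma_*).$$
Let $\Pi_v$ be the posterior distribution of $v^T\beta$. We set a total variation distance equal to one if the posterior is improper.

**Theorem 2 (Normality of each contrast).** *Assume (C1)–(C3). For every nonzero $v\in\mathbb R^p$,*
$$\mathbb E\,\sup\,d_{TV}\Big(\Pi_v,\ N\Big(v^T\hat\beta,\ \frac{\sigma_*^2}\alpha v^T(X^TX)^{-1}v\Big)\Big)\le C\sqrt h,$$
*where the supremum is over all sets of $l$ outliers satisfying (C4) and (C5).*

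*Proof.* After rescaling $v$, write $v^T\beta=a^T\delta$ for a unit vector $a\in V$. Put $Z=a^T\psi(u)/\alpha$ and
$$\Phi=\partial_aU-\alpha(a^T\delta-Z)=\sum_ia_i\{\rho_s'(\delta_i-u_i)+\psi(u_i)-\alpha\delta_i\}.$$
We first prove that
$$\mathbb E\,\nu(\Phi^2)\le Ch.\tag{16}$$

On the event of Lemma 5, (A1) gives (7) for $\nu$. Outside that event, every quantity in the proof of (16) is bounded by a fixed power of $n$. The exceptional event therefore contributes at most $Ch$ to each expectation.

First, (7) gives $\operatorname{Var}_\nu\delta_i\le Ch$. The function $\nu(\delta_i)$ is odd in $u$. Lemma 3 and (A2), conditionally on the magnitudes, give $\mathbb E\{\nu(\delta_i)\}^2\le Ch$. Thus
$$\mathbb E\,\nu(\delta_i^2)\le Ch.\tag{17}$$

Next, $\partial_s^2U\ge cn$ on $B$. The conditional mode of $s$ given $\delta$ is therefore within $C|\partial_sU(\delta,0)|/n$ of zero. By (14),
$$|\partial_sU(\delta,0)|\le\Big|\sum_i\{\chi(u_i)-\mathbb E\chi(u_1)\}\Big|+C\sum_i|\delta_i|.$$
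Together with (A1) and (17), this gives
$$\mathbb E\,\nu(s^2)\le C(n^{-1}+h)\le Ch.\tag{18}$$

Put $\Delta=s^2+\sum_ia_i^2\delta_i^2$. On $B$, with $D_j$ as in Lemma 3,
$$|\nabla\Phi|^2\le2|H[a\circ(\psi'(u)-\alpha)]|^2+C\Delta,$$
$$n^{-1}(\partial_s\Phi)^2\le2n^{-1}\{a^T\chi'(u)\}^2+C\Delta,\qquad\sum_jD_j^2\le C\Delta.$$
By independence, (17) and (18), each right-hand side has expectation at most $Ch$. Hence $\mathbb E\operatorname{Var}_\nu\Phi\le Ch$. The function $\nu(\Phi)$ is also odd in $u$, so Lemma 3 and (A2) give $\mathbb E\{\nu(\Phi)\}^2\le Ch$. This proves (16).

On the event of Lemma 5, let $\Pi_0$ have density proportional to $e^{-U}$ on all of $V\times\mathbb R$. Taking $\tau=1$ shows that $\Pi_0$ is proper and that $\Pi_0(B^c)\le e^{-c/h}$. For a Borel set $A\subset\mathbb R$, take the function $g$ in (A6). Integration by parts in the direction $a$ gives
$$\Pi_0(a^T\delta-Z\in A)-N(0,1/\alpha)(A)=\Pi_0\{g(a^T\delta-Z)\Phi\}.$$
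The integrand is at most $C\sqrt n$ in absolute value, because $|\partial_aU|\le C\sqrt n\,e^{-s}$, whenever $s\ge0$. In general, it is at most $C\sqrt n(1+e^{-s})$. The function $\tau=1+e^{-s}$ satisfies (12) with $a_0=\log(1+n)$, and it satisfies (13). Lemma 5(ii) therefore bounds the contribution of $B^c$ by $Cn^2e^{-c/h}\le1/n$. The contribution of $B$ is at most $C\nu(|\Phi|)$, uniformly in $A$. Now use (16) and Theorem 1. ∎

**Corollary 1.** *Let $n\to\infty$ under (C1)–(C5), with $\gamma$, $\theta$ and the error law fixed. Let $N$ be standard normal and $z>0$. The equal-tailed credible interval for $v^T\beta$ at level $P(|N|\le z)$ has coverage*
$$P\left(|N|\le z\sqrt{\frac{\mathbb E\psi'(u_1/\sigma_*)}{\mathbb E\psi(u_1/\sigma_*)^2}}\right)+o(1).$$
*For deterministic $l$, this holds even if the outliers are chosen after seeing the non-outliers.*

*Proof.* We have $\max_i|a_i|\le\sqrt h\to0$. By the Lindeberg theorem, $a^T\psi(u)/\{\mathbb E\psi(u_1)^2\}^{1/2}$ is asymptotically standard normal. By Theorem 2, the coverage is $P(\sqrt\alpha\,|Z|\le z)+o(1)$. ∎

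Finally, add $m\ge1$ further points $(\tilde x_j,\tilde y_j)$, which need not be remote. Denote the resulting posterior by $\tilde\Pi$, and put
$$D^2=\max_{e\in\{-1,1\}^m}\sum_{j,k=1}^me_je_k\,\tilde x_j^T(X^TX)^{-1}\tilde x_k.$$

**Theorem 3 (Outliers with arbitrary responses).** *Assume (C1)–(C5) and $mh\log n\le c_0$. On the event of Theorem 1,*
$$\sup_{\tilde y\in\mathbb R^m}d_{TV}(\tilde\Pi,\Pi)\le C\Big(D+\frac m{\sqrt n}\Big).$$

*Proof.* We may assume $D\le1$, so that $|\beta^T\tilde x_j|\le|\delta|$. The new points multiply the density by $e^g$, where
$$g=\sum_{j=1}^m\{\rho(\tilde y_j)-\rho_s(\tilde y_j-\beta^T\tilde x_j)-s\}.$$
Uniformly in $\tilde y$, we have $\partial_sg\ge-m$ and $|g|\le Cm\{|s|+\log(1+|\delta|)\}$.

Integrating (2) over scales gives $2hL\ge\log_+\{|\delta|/(n^2e^s)\}$. Thus, for $s\ge-\log n$,
$$|g|\le Cm\log n+CmhL+Cm(s-\log n)_+.$$
Both $mh$ and $m/n$ are at most $c_0$. By (15) and (C3), the function $\tau e^g$ satisfies (12) and (13) with $a_0=Cm\log n\le Cc_0/h$. On $B$, it is at least $e^{-Cm\log n}$. For small $c_0$, Lemma 5(ii) gives $\tilde\Pi(B^c)\le1/n$.

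On $B$, the function $g$ has Lipschitz constant at most $C(D+m/\sqrt n)$ in the coordinates $(\delta,\sqrt n\,s)$. Let $\tilde\nu$ be proportional to $e^g\nu$. By (A1),
$$\operatorname{KL}(\nu\,\|\,\tilde\nu)=\log\nu(e^{g-\nu(g)})\le C(D+m/\sqrt n)^2.$$
Apply Pinsker's inequality, the estimate $\tau=1+O(n^{-2})$ on $B$, and Theorem 1. ∎

For one additional point, $D^2=h_{out}/(1-h_{out})$, where $h_{out}$ is its leverage when it is appended to $X$. Hayashi's (2020) condition $h_{out}<1/2$ is exactly $D<1$.

*Remark 1.* Some finite $T$ satisfies (C4) if and only if
$$\#\{j:v^Tx_j^*\ne0\}\le\theta\,\#\{i:v^Tx_i\ne0\}\qquad\text{for all }v.\tag{19}$$
Necessity follows by scaling $v$. For sufficiency, project $v$ onto the span of the rows with $|v^Tx_i|\le1$. This projection is bounded by a constant depending only on $X$. Apply (19) to the orthogonal component.

In particular, (19) holds if every $p$ rows of $X$ are independent and $l\le\theta(n-p+1)$. For any design with $l\le\theta/(2h)$, (2) shows that (C4) holds with
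$$T^2=1+2n\max_j x_j^{*T}(X^TX)^{-1}x_j^*.$$
In this case, the leverage of an outlier only affects how remote it must be.

*Remark 2.* The constant $\min(\gamma,1/\gamma)$ in (C3) reflects two known obstructions. If $\gamma l\ge n-p$, then $e^{-U}$ is not integrable as $\sigma\to\infty$; this is the boundary in Hayashi (2020). If $l\ge\gamma n+p$ and the outliers lie on one regression hyperplane, then the posterior is not integrable as $\sigma\to0$; compare Fernández and Steel (1999). In the two cases, integration over a ball of radius $\sigma$ in $\beta$ gives the orders $\sigma^{\gamma l-n+p-1}$ and $\sigma^{\gamma n-l+p-1}$, respectively.

### 3.1 Example

Consider a one-way layout with $p$ groups and $k\ge2$ non-outliers per group. Then $n=pk$ and $h=1/k$, so (C2) becomes $k\ge c_0^{-1}\log n$. The number of groups may thus be exponential in their size. If each group contains at most $\theta k\min(\gamma,1/\gamma)$ outliers, then (C3) holds, and (C4) holds with $T=1$.

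This example also shows that the order $1/\log n$ cannot be improved in Theorem 1. Take $l=0$ and errors with unbounded support. Fix any $t>0$, and put $\pi_t=P(u_1>t)$. If
$$k\le\frac{\log n}{2\log(1/\pi_t)},$$
then $p\pi_t^k\to\infty$. With probability tending to one, some group has all its errors above $t$.

Measure the mean of that group from its true value. Given $\sigma$, reflecting a value below $t$ about $t$ increases the likelihood. At least half of the posterior mass therefore lies above $t$. Taking $t=\eta\sigma_*$ gives $d_{TV}(\Pi,\nu)\ge1/2$.

## 4 Concluding remarks

For symmetric unimodal errors with a finite moment of some positive order, the condition $h\log n\le c_0$ makes conflicting fits negligible under the Student-$t$ posterior. Under (C3)–(C5), this remains true with a positive fraction of remote outliers. To first order, they act only by changing the scale $\sigma_*$. Each contrast then has an approximately normal posterior, whose frequentist coverage is given by Corollary 1.

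The constants have not been made numerical, so the results do not give a practical cutoff for $h$. The proofs use symmetry of the errors and fixed degrees of freedom. They do not cover a positive fraction of outliers at moderate distances. The logarithm in (C2) is necessary for Theorem 1, but we do not know whether it is necessary for Theorem 2.

## Appendix A: Standard inequalities

**(A1)** Let $\mu$ have density proportional to $e^{-U}$ on a convex set, with Hessian of $U$ at least $\kappa>0$. Then
$$\operatorname{Var}_\mu g\le\kappa^{-1}\mu(|\nabla g|^2),\qquad\mu(e^{g-\mu(g)})\le\exp\{\operatorname{Lip}(g)^2/(2\kappa)\}.$$
In one dimension, the second moment about the mode is at most $1/\kappa$. See Brascamp and Lieb (1976) and Ledoux (2001).

**(A2)** Let $M$ be a function of independent symmetric signs, and put $\Gamma=\sum_j\{M(u^j)-M(u)\}^2$. Then $\operatorname{Var}M\le\mathbb E\Gamma/4$. If $\Gamma\le v$ everywhere, then $P(M<\mathbb EM-t)\le e^{-t^2/v}$ (Boucheron et al., 2013, Chapters 3 and 5).

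**(A3)** A convex $1$-Lipschitz function $g$ of independent variables in $[0,1]$ satisfies $P(g>\mathbb Eg+t)\le e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10).

**(A4)** Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$. The matrix Bernstein inequality (Tropp, 2012) gives, for $0<t\le1$,
$$P(\|H\operatorname{diag}(\xi_i)H\|>t)\le2p\,e^{-ct^2/h}.$$

**(A5)** For independent $u_i$ and fixed $t>0$, put
$$Y=\sup_{\delta\in V}\Big|\sum_i\big[1\{|u_i-\delta_i|\le t\}-P(|u_i-\delta_i|\le t)\big]\Big|.$$
The indicators take at most $(Cn)^p$ patterns, since they are determined by $2n$ hyperplanes in $V$. Symmetrization gives $\mathbb EY\le C\sqrt{np\log n}$. The bounded differences inequality gives $P(Y>\mathbb EY+\kappa n)\le e^{-2\kappa^2n}$ (Boucheron et al., 2013).

**(A6)** For $\alpha>0$ and a Borel set $A$, the Stein equation
$$g'(x)-\alpha xg(x)=1_A(x)-N(0,1/\alpha)(A)$$
has an absolutely continuous solution for which $g$, $g'$ and $xg(x)$ are bounded. The bounds depend only on $\alpha$ and are locally uniform in it (Chen et al., 2011, Chapter 2).
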